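# Unique Gibbs States on a Half-Space Are Learnable, but Not by Popperian or Reliable Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Popper's refutability principle, or a demand for reliability, can keep an inductive inference machine from learning a standard kind of physical system. The systems are classical nearest-neighbor lattice models on the half-space $\mathbb Z^2\times N$. They have any finite number of states per site, strictly positive rational Boltzmann weights, and a unique Gibbs state. The data are approximate probabilities of local patterns. One machine identifies all these Gibbs states in the limit, but no Popperian machine and no reliable machine does.

The proof rests on a way of computing at positive temperature without correcting errors: faulty computations cancel exactly. We show that every recursive 0-1 sequence is the depth profile of the unique Gibbs state of such a model. It follows that uniqueness of the Gibbs state is $\Pi_2$-complete on the half-space. The same method shows that it is undecidable for translation-invariant nearest-neighbor models with positive rational weights on $\mathbb Z^2$.

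## 1 Introduction

Suppose a scientist is studying a crystal in thermal equilibrium. An experiment specifies an arrangement of atoms on finitely many sites, together with a precision. Its outcome is the probability of that arrangement, to that precision. The scientist does not know the forces between the atoms, or even how many kinds of atoms there are. She wants a program which predicts the outcome of every experiment. Following Gold [13], we say that she succeeds if her conjectures converge to such a program.

Case, Jain and Ngo Manguelle [6] compared two rules of conduct for such a scientist. A *Popperian* scientist conjectures only total programs, so that each wrong conjecture can be refuted. A *reliable* scientist [4, 18] never converges to a wrong program. Both rules reduce learning power, as do most of the relaxations studied in [6]. However, the classes that witness the loss there are defined in terms of programs. A typical one consists of the functions whose value at 0 is a program for the whole function. This leaves open whether the rules cost anything on the classes of phenomena that scientists study.

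We show that they do. Let $\mathcal U$ be the class of unique Gibbs states of nearest-neighbor models on $\mathbb Z^2\times N$ with finitely many states per site and strictly positive rational weights. Its definition makes no reference to computation. Theorem 1 in Section 4 gives a machine which identifies $\mathcal U$. Theorems 3, 4 and 5 in Section 6 show that *every* such machine has three defects.

1. On some computable Gibbs state, it outputs non-total programs infinitely often.
2. On some computable Gibbs state, it converges to a program that fails on infinitely many experiments.
3. For each $r$, it outputs at least $r$ different non-total programs on some member of $\mathcal U$ itself.

Among the Popperian and reliable identification criteria of [6], only the one that admits all recursive functions admits $\mathcal U$ (Corollary 4).

The main work is Theorem 2 in Section 5. For every recursive $g:N\to\{0,1\}$, it constructs a model with exactly one Gibbs state, in which a site at depth $z$ has state $g(z)$ with probability at least $0.99$.

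The difficulty is that at positive temperature every local rule is broken at a positive density of sites, so long computations are almost always faulty. We do not repair them. Instead, we arrange that a computation with even one fault has exactly no effect on the rest of the system. Correct computations are extremely rare, but those with input $z$ all push layer $z$ in the same direction. That layer is a ferromagnet, so an arbitrarily weak push decides its phase.

The closest earlier results on learning concern Blum and Blum's approximations to the halting problem [4]. Stephan and Zeugmann [21] showed that this class cannot be learned by enumeration, and that some of its variants cannot be learned reliably. These classes avoid self-reference, but they are defined from running times of programs.

On the physical side, computation has long been embedded in tilings [3, 16, 19] and in ground states [8, 15], where no thermal noise is present. Fault-tolerant cellular automata [10] give Gibbs states that compute [14]. There the computation is started by a boundary condition which the system remembers, so the Gibbs state is not unique. We know of no earlier construction that combines strictly positive weights, uniqueness and arbitrary complexity. Our ingredients are classical: Wang tiles, the parity cancellation of the high-temperature expansion, the phase diagram of the Ising model [9], and disagreement percolation [2].

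The hard members of $\mathcal U$ are engineered, and we make no claim about typical materials. The construction uses the surface, and its number of states per site depends on the program simulated.

## 2 Preliminaries

### 2.1 Notation

We follow [20] for recursion theory. $N=\{0,1,2,\dots\}$, and $\varphi_i$ is the partial function computed by program $i$. We write $\langle\cdot,\cdot\rangle$ for a pairing function and $\pi_1$ for its first projection. $\mathcal R$ and $\mathcal T$ are the classes of recursive and of total functions from $N$ to $N$. The sequence $f(0),\dots,f(n-1)$ is written $f[n]$. Finite sequences are also regarded as partial functions.

Let $H=\mathbb Z^2\times N$, with unit vectors $d_1,d_2,d_3$ and the usual graph distance. The third coordinate of a site is its *depth*. The sites of depth $z$ form *layer* $z$. For $\Lambda\subseteq H$, $\partial\Lambda$ is the set of sites outside $\Lambda$ that are adjacent to it.

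### 2.2 Gibbs States

**Definition 1** A *model* $W$ consists of a finite nonempty set $A\subset N$ of *symbols* and strictly positive rational functions $w_0,w_*$ on $A$ and $w_1,w_2,w_3$ on $A\times A$.

Let $\Lambda\subset H$ be finite and $\xi\in A^H$. The distribution $\gamma^\xi_\Lambda$ is concentrated on the configurations $c\in A^H$ that agree with $\xi$ outside $\Lambda$. It gives such a $c$ probability proportional to

$$\prod_{u\in\Lambda}w_0(c_u)\ \prod_{u\in\Lambda\text{ of depth }0}w_*(c_u)\ \prod_{i=1}^3\ \prod_{\{u,u+d_i\}\text{ meeting }\Lambda}w_i(c_u,c_{u+d_i}).$$

It depends on $\xi$, inside $\Lambda$, only through the symbols on $\partial\Lambda$.

**Definition 2**

(a) A probability measure on $A^H$ is *Gibbs in* $V\subseteq H$ iff, for each finite $\Lambda\subseteq V$, its conditional distribution given the configuration $\xi$ outside $\Lambda$ is $\gamma_\Lambda^\xi$.

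(b) A *Gibbs state* of $W$ is a measure that is Gibbs in $H$. We regard it as a measure on $N^H$.

(c) $\mathcal U$ is the class of measures that are the only Gibbs state of some model.

The measure $\gamma^\xi_\Lambda$ is Gibbs in $\Lambda$. If $\Lambda_n$ increases to $H$, then any sequence $\gamma^{\xi_n}_{\Lambda_n}$ has a weakly convergent subsequence, and its limit is a Gibbs state [9, Chapter 6].

### 2.3 Three Facts about Signs

For distributions of families $\epsilon=(\epsilon_v)$ of signs $\pm1$, we say that $P'$ *dominates* $P$ iff every increasing event is at least as likely under $P'$ as under $P$. The same term applies to random sets.

**Fact 1** (Holley [17]; see [12, Theorem 4.8]) *Let $P,P'$ be strictly positive distributions on $\{-1,1\}^\Lambda$, with $\Lambda$ finite. Suppose that, for all $v$ and all $\zeta\le\zeta'$,*
$$P(\epsilon_v=1\mid \epsilon=\zeta\text{ off }v)\le P'(\epsilon_v=1\mid \epsilon=\zeta'\text{ off }v).$$
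*Then $P'$ dominates $P$.*

Fix $q=1/2000$. For $0\le\delta<1$, the *Ising model with bias* $\delta$ on $\mathbb Z^2$ has weight $1+\delta\epsilon_v$ at each site, and weight $q$ for each adjacent pair of unequal signs. If $n_+$ and $n_-$ count the positive and negative neighbors of $v$, the conditional probability that $\epsilon_v=1$ is

$$\theta_v(\delta)=\frac{(1+\delta)q^{n_-}}{(1+\delta)q^{n_-}+(1-\delta)q^{n_+}}.$$

This is strictly increasing in $\delta$ and increasing in the neighboring signs.

**Fact 2** [9, Chapter 3] *The finite-volume Ising distributions with positive boundary converge to a measure $\nu_\delta$, and each of them dominates $\nu_\delta$. The measure $\nu_\delta$ dominates $\nu_0$. If $\delta>0$, the distributions with negative boundary also converge to $\nu_\delta$.*

The last assertion is a consequence of the Lee–Yang theorem.

Now take a finite volume with positive boundary and $\delta=0$. A *contour* is a connected component of the set of dual edges that separate unequal signs. A site is *inside* a contour iff a ray from the site crosses it an odd number of times. Every negative site is inside a contour. The inside of a contour with $\ell$ edges has at most $\ell^2$ sites and diameter less than $\ell$.

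**Fact 3** (Peierls) *Given distinct contours of total length $L$ all occur with probability at most $q^L$. A given site is inside at most $6^\ell$ possible contours of length $\ell$.*

For the first assertion, flip the insides of the given contours in turn. This erases them, is injective, and multiplies the weight by $q^{-L}$. For the second, the contour crosses a fixed ray at one of $\ell$ edges and has an Euler circuit starting there. This leaves at most $\ell3^\ell$ possibilities.

## 3 Learning Paradigms

Probabilities are real numbers, so we state the criteria of [6] for measurements of finite precision.

### 3.1 Experiments and Identification

A *pattern* $p$ is a function from a finite nonempty subset of $H$ into $N$. We write $|p|$ for the size of its domain and $\mu[p]$ for the probability that the configuration extends $p$. An *experiment* is a pair $\langle p,k\rangle$ with $k\in N$. Experiments are identified with natural numbers by an effective bijection.

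**Definition 3** Let $\mu$ be a probability measure on $N^H$.

(a) $y\in N$ is a *correct answer* to $\langle p,k\rangle$ iff $|y-2^k\mu[p]|\le1$.

(b) A *record* of $\mu$ is an $f\in\mathcal T$ that answers every experiment correctly.

(c) For $a\in N$, a program is *$a$-correct* for $\mu$ iff it halts with a correct answer on all but at most $a$ experiments. It is *$*$-correct* iff it is $a$-correct for some $a\in N$.

A record determines its measure. We call the measure *computable* iff it has a recursive record. An incorrect answer is exposed by finitely much of any record, so a wrong total program can always be refuted.

A *machine* $\mathbf M$ is an algorithm mapping finite sequences to programs or to the symbol "?".

**Definition 4** (After [4, 7, 13]) Let $a\in N\cup\{*\}$.

(a) $\mathbf M$ $\mathbf{Ex}^a$*-identifies* a computable $\mu$ iff, on each recursive record $f$ of $\mu$, the sequence $\mathbf M(f[n])$ converges to an $a$-correct program.

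(b) $\mathbf M$ $\mathbf{Bc}^a$*-identifies* a computable $\mu$ iff, on each such $f$, $\mathbf M(f[n])$ is $a$-correct for all but finitely many $n$.

A class of measures is in $\mathbf{Ex}^a$, or in $\mathbf{Bc}^a$, iff one machine identifies all its members in that sense. We omit the superscript 0.

### 3.2 Popperian and Reliable Identification

**Definition 5** (After [6]) A prefix on the name of a criterion restricts the machine as follows.

(a) $\mathbf P$: every program that it outputs is total.

(b) $\mathbf T$: every program that it outputs on a recursive record of a member of the class is total.

(c) $\mathbf P^*_{\mathcal C}$, for $\mathcal C\in\{\mathcal R,\mathcal T\}$: on each $f\in\mathcal C$, it outputs a non-total program only finitely often.

(d) $\mathbf R_{\mathcal C}$, as a prefix of $\mathbf{Ex}^a$: whenever it converges to a program on a record $f\in\mathcal C$ of some measure, that program is $a$-correct for the measure.

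In the negative results we assume that $\mathbf M$ never outputs "?". This loses nothing, since "?" on an input of length $n$ can be replaced by the $n$-th of infinitely many programs for the zero function.

## 4 Identifying Unique Gibbs States

The positive result combines identification by enumeration [13] with a familiar compactness argument (compare [11]).

**Theorem 1** $\mathcal U\in\mathbf{Ex}$. *In fact, one machine converges to a $0$-correct program on every record, recursive or not, of every member of $\mathcal U$.*

PROOF. For a model $W$, let $\mathrm{prog}(W)$ be the following program. On $\langle p,k\rangle$, search for a finite $\Lambda\supseteq\mathrm{domain}(p)$ such that the finitely many numbers $2^k\gamma_\Lambda^\xi[p]$ lie within $1/2$ of one another. Output the integer nearest to the least of them.

If $\mu$ is a Gibbs state of $W$, then $\mu[p]$ is an average of the $\gamma^\xi_\Lambda[p]$, so any output is correct for $\mu$. If the search fails, two subsequential limits give Gibbs states that differ on $p$. Hence $\mathrm{prog}(W)$ is total iff $W$ has a unique Gibbs state.

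A measure $\mu$ is a Gibbs state of $W$ iff it satisfies all the equations

$$\sum_{a\in A}\mu[u\mapsto a]=1,\qquad \mu[p\cup p']=\gamma_\Lambda^{p'}[p]\cdot\mu[p'].\tag{1}$$

Here $u\in H$, $p\in A^\Lambda$ and $p'\in A^\Delta$, where $\Lambda,\Delta$ are finite and disjoint and $\partial\Lambda\subseteq\Delta$. These equations are linear, have rational coefficients, and can be enumerated effectively. So if one of them fails, the failure is eventually detected from any record.

Enumerate all models as $W_0,W_1,\dots$. On $f[n]$, the machine outputs $\mathrm{prog}(W_i)$ for the least $i<n$ such that no failure for $W_i$ is detected from $f[n]$ within $n$ steps. If there is none, it uses $i=n$.

On a record of $\mu\in\mathcal U$, this converges to $\mathrm{prog}(W)$, where $W$ is the first model having $\mu$ as a Gibbs state. Since weights are positive, every pattern over the symbols of $W$ has positive probability. So $\mu$ determines the set of symbols and, by (1), every $\gamma^\xi_\Lambda$. Thus $W$ has the same Gibbs states as the model witnessing $\mu\in\mathcal U$, and $\mathrm{prog}(W)$ is $0$-correct. ∎

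If we enumerate only an r.e. family of models with unique Gibbs states, the machine is Popperian. This covers, for example, the high-temperature models that satisfy Dobrushin's uniqueness condition [9, Chapter 6].

## 5 Computation at Positive Temperature

The models in this section have 0 and 1 among their symbols. For $g:N\to\{0,1\}$, we write $\gamma_\Lambda^g$ for $\gamma_\Lambda^\xi$, where $\xi$ has the symbol $g(z)$ throughout layer $z$.

**Theorem 2** *From a program for a partial function $\psi:N\to\{0,1\}$ one can effectively construct a model with the following properties.*

(a) *In every Gibbs state, a site of depth $z\in\mathrm{domain}(\psi)$ has the symbol $\psi(z)$ with probability at least $0.99$.*

(b) *For each total 0-1 valued $g\supseteq\psi$, there is a Gibbs state $\mu_g$ in which each site of depth $z$ has the symbol $g(z)$ with probability at least $0.99$. If $R\ge1$ and the finite set $\Lambda$ contains all sites within distance $R$ of $\mathrm{domain}(p)$, then*
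$$|\mu_g[p]-\gamma_\Lambda^g[p]|\le|p|\,2^{-R}.$$

(c) *The Gibbs state is unique iff $\psi$ is total.*

The proof occupies Sections 5.1 to 5.3.

### 5.1 Tiles

A *tile* is a unit cube, some of whose faces are colored. It may also carry a *mark*, 0 or 1. A special color $\top$ is allowed only on the upper face, the one in direction $-d_3$.

When tiles are placed on sites, two touching faces are *linked* iff both are colored and their colors agree. A face colored $\top$ at depth 0 is *linked to the surface*. A *figure* is a finite nonempty placement of tiles that is connected by links and in which every colored face is linked.

**Definition 6** A finite set $T$ of tiles *presents* $\psi$ iff the following two conditions hold.

(a) Every figure over $T$ has exactly one marked tile.

(b) Some figure has the mark $b$ at depth $z$ iff $\psi(z)=b$.

**Lemma 1** *From a program for $\psi$ one can effectively find a set of tiles presenting $\psi$.*

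PROOF. We use the usual encoding of computations by Wang tiles. Take a Turing machine for $\psi$ with tape cells $0,1,2,\dots$. The input $z$ is written as $z$ strokes followed by blanks. Cell $i$ is represented at depth $i$, and time runs from left to right in direction $d_2$. The faces in directions $\pm d_1$ are uncolored.

Each tile has a *row kind* (top, middle or bottom) and a *column kind* (first, inner or last). Top tiles have upper color $\top$. Bottom tiles have an uncolored lower face, first tiles an uncolored left face, and last tiles an uncolored right face. The remaining faces in directions $\pm d_2,\pm d_3$ are colored as follows.

- A left or right color holds a bit $b$, the row kind, and the content of a tape cell, including the machine's state if the head is there.
- An upper or lower color holds the same bit $b$, the column kind, and a state of a finite automaton.

Thus a column of linked tiles runs a nondeterministic finite automaton down the tape contents on its two sides. The top tile starts the automaton, and the bottom tile requires acceptance. We use three automata.

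- For first columns, the automaton accepts iff the right side is an initial configuration padded with at least one blank. The tile at the first blank carries the mark $b$. No other tile is marked.
- For inner columns, it accepts iff the right side follows from the left side by one step, with the head staying within the column.
- For last columns, it accepts iff the left side is a halting configuration with output $b$.

Consider a figure. Each of its columns runs from a top tile at depth 0 to a bottom tile. Since horizontal colors hold the row kind, a column that is not last is linked on its right to a column of the same extent. The same holds on the left of a column that is not first. By finiteness and connectedness, the figure is a rectangle with one first column and one last column.

The figure therefore displays a halting computation on some input $z$, with some output $b$. Its only mark is $b$, at depth $z$. Conversely, a halting computation, padded with enough blanks, gives a figure. ∎

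### 5.2 The Model

Let $T$ present $\psi$. Choose positive rational *activities* $\lambda_\tau$, for $\tau\in T$, with sum less than $10^{-5}$. We prove Theorem 2 for every such choice of $T$ and activities.

Each site $u$ carries a *spin* $\sigma_u\in\{0,1\}$ and is either *vacant* or *occupied*. The symbol at a vacant site is just its spin. An occupied site also carries a tile $\tau$, and a variable $\eta\in\{-1,1\}$ on each colored face of $\tau$. These further symbols receive numbers above 1.

For an occupied site $u$, let $X_u$ be the product of its face variables, multiplied by $(-1)^{\sigma_u+b}$ if its tile has mark $b$. The weight of a configuration is the product of the following factors.

1. Each adjacent pair *in the same layer* with unequal spins contributes $q$.
2. Each site $u$ occupied by a tile $\tau$ with $j$ colored faces contributes $\lambda_\tau2^{-j}(1+\frac12X_u)$.
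3. Each link between two faces with variables $\eta,\eta'$ contributes $1+\frac12\eta\eta'$.
4. Each link to the surface, on a face with variable $\eta$, contributes $1+\frac12\eta$.

This is a model in the sense of Definition 1. Mismatched tiles are not forbidden.

Fix a total $g\supseteq\psi$. The *sign* of a site $u$ of depth $z$ is $\epsilon_u=(-1)^{\sigma_u+g(z)}$. So $u$ has the symbol $g(z)$ iff it is vacant and positive. In $\theta_v$ we count only the neighbors of $v$ in its own layer.

**Lemma 2** *Let $\mu$ be a Gibbs state and $V=H$, or let $V$ be finite and $\mu=\gamma_V^g$.*

(a) *Given all the signs, the set of occupied sites is dominated by a random set containing each site independently with probability $q$.*

(b) *There are numbers $\delta_z\ge0$ such that, for each $v\in V$ of depth $z$,*
$$\mu(\epsilon_v=1\mid\text{all other signs})\ge\theta_v(\delta_z).$$
*If $V=H$ and $\psi(z)$ is defined, we can take $\delta_z>0$.*

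PROOF. (a) Fix the spin at a site of $V$, and all symbols elsewhere. The odds that the site is occupied are at most $(3/2)^7\sum_\tau\lambda_\tau<q$. Revealing the sites one at a time gives (a).

(b) We first condition also on the placement $\omega$ of all tiles, but not on the face variables. If $v$ is vacant, the conditional probability is $\theta_v(0)$.

Suppose $v$ is occupied. By (a), and since $q<1/5$, its connected cluster $S$ of occupied sites is almost surely finite. So we can apply the Gibbs property to $S$ and sum over the face variables in $S$.

Apart from constants and the factors of type 1, the weight is a product of factors $1+\frac12Y$. There is one monomial $Y$ for each tile in $S$ and one for each link. Expand this product. A term of the expansion selects some tiles and some links. It survives averaging over the face variables iff each of those variables occurs in it an even number of times.

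Each face variable occurs in the monomial of its own tile, and in the monomial of at most one link. So a term survives iff both of the following hold:

- every colored face of a selected tile is linked, and that link is selected;
- every tile involved in a selected link is selected.

Hence the surviving terms correspond exactly to the unions of figures contained in $\omega$ on $S$. Distinct figures in $\omega$ are disjoint, as each is a component under linking. The average is therefore

$$\prod_F\bigl(1+2^{-n(F)}(-1)^{\sigma_{u(F)}+b(F)}\bigr)=\prod_F\bigl(1+2^{-n(F)}\epsilon_{u(F)}\bigr).\tag{2}$$

Here $F$ ranges over these figures, $n(F)$ counts the tiles and links of $F$, and $F$ has the mark $b(F)$ at the site $u(F)$. The equality holds because $T$ presents $\psi$ and $\psi\subseteq g$.

At most one factor of (2) involves $\epsilon_v$. It follows that

$$\mu(\epsilon_v=1\mid\omega,\text{ all other signs})=\theta_v(a_v),$$

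where $a_v=2^{-n(F)}$ if $\omega$ contains a figure $F$ with $u(F)=v$, and $a_v=0$ otherwise. This proves the inequality with $\delta_z=0$.

Now suppose that $V=H$ and $\psi(z)$ is defined. Fix a figure marked at depth $z$, and let $F$ be its horizontal translate marked at $v$. Condition on all signs and on all symbols outside the sites of $F$. Then $\omega$ contains $F$ with probability at least some $\kappa>0$, because all weights are positive and only finitely many conditions are relevant. The constant $\kappa$ does not depend on $v$ within the layer. Averaging over $\omega$ gives

$$\mu(\epsilon_v=1\mid\text{all other signs})\ge(1-\kappa)\theta_v(0)+\kappa\,\theta_v(2^{-n(F)})>\theta_v(0).$$

There are only five possible pairs $(n_+,n_-)$, so the middle expression is at least $\theta_v(\delta_z)$ for some $\delta_z>0$. ∎

### 5.3 Selection of the Phase

Let $\nu$ be the distribution of signs on $H$ in which the layers are independent and each has distribution $\nu_0$.

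**Lemma 3**

(a) *For finite $V$, the distribution of the signs under $\gamma^g_V$ dominates $\nu$.*

(b) *Under any Gibbs state, the joint distribution of the signs in the layers $z\in\mathrm{domain}(\psi)$ dominates the restriction of $\nu$ to those layers.*

PROOF. (a) By Lemma 2(b) and Fact 1, the signs in $V$ dominate independent Ising layers with bias 0 and positive boundary. These dominate $\nu$ by Fact 2.

(b) Let $\Lambda$ be a finite subset of these layers, and condition on all signs outside $\Lambda$. By Lemma 2(b) and Fact 1, the signs in $\Lambda$ dominate independent Ising layers with biases $\delta_z>0$ and *negative* boundary. This bound does not depend on the condition, so it also holds unconditionally. Let $\Lambda$ increase. By Fact 2, the bounding distributions converge to the product of the $\nu_{\delta_z}$, which dominates the restriction of $\nu$. ∎

The next lemma uses van den Berg's exchange argument [2].

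**Lemma 4** *Let each of $\mu,\mu'$ be of the form $\gamma_V^g$ or, if $\psi=g$, a Gibbs state. Let $R\ge1$. Suppose both measures are Gibbs in the set of sites within distance $R$ of $\mathrm{domain}(p)$. Then $|\mu[p]-\mu'[p]|\le|p|\,2^{-R}$.*

PROOF. Draw $c$ and $c'$ independently from $\mu$ and $\mu'$. Call a site *bad* iff it is occupied or negative in at least one of them. Every site at which $c$ and $c'$ differ is bad.

**Claim 1** *A given site $u$ is joined by a path of bad sites to a site at distance $R$ with probability at most $2^{-R}$.*

PROOF. This event depends on finitely many sites and is increasing in the set of bad sites. Apply Lemma 2(a) and then Lemma 3 to each copy. It thus suffices to prove the bound when, in each copy, the signs have distribution $\nu$ and sites are occupied independently with probability $q$. By Fact 2, we may further replace $\nu$ by a finite-volume distribution with positive boundary, and pass to the limit afterwards.

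A *blot* is either an occupied site in one copy, or a contour in one layer of one copy. An occupied site has length 1 and covers itself. A contour has its own length and covers its inside. Every bad site is covered by a blot.

By Fact 3 and independence, given distinct blots of total length $L$ all occur with probability at most $q^L$. At most $12^\ell$ possible blots of length $\ell$ cover a given site.

If the path exists, take a shortest sequence of blots joining its ends, in which consecutive blots cover a common site or adjacent sites. These blots are distinct, the first covers $u$, and their total length $L$ is at least $R$.

At most $7\ell^2\le7^\ell$ sites are covered by, or adjacent to a site covered by, a blot of length $\ell$. So at most $(7\cdot12)^L$ sequences have a prescribed list of lengths with sum $L$. There are at most $2^L$ such lists. The probability is therefore at most

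$$\sum_{L\ge R}(168q)^L\le\sum_{L\ge R}10^{-L}\le2^{-R}.$$

∎ (Claim 1)

Let $S$ be the union of those components of $\{u\mid c_u\ne c'_u\}$ that meet $\mathrm{domain}(p)$. Let $E$ be the event that all sites of $S$ are at distance less than $R$ from $\mathrm{domain}(p)$. By Claim 1, $E$ fails with probability at most $|p|2^{-R}$.

On $E$, exchange $c$ and $c'$ on $S$. This leaves $S$ unchanged. It also preserves the joint distribution. Indeed, for each fixed value of $S$ the two copies agree on $\partial S$, so the Gibbs property gives them the same weights inside $S$.

The exchange interchanges the restrictions of $c$ and $c'$ to $\mathrm{domain}(p)$. Hence the events "$E$ and $c\supseteq p$" and "$E$ and $c'\supseteq p$" are equally likely, and the lemma follows. ∎

PROOF OF THEOREM 2. By Lemmas 2(a) and 3(b) and Fact 3, the site in part (a) is occupied or negative with probability at most
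$$q+\sum_{\ell\ge4}(6q)^\ell<0.01.$$
This proves (a). By Lemma 3(a), the same bound holds for every site under $\gamma_V^g$.

By Lemma 4, the measures $\gamma_V^g$ converge as $V$ increases to $H$. Their limit $\mu_g$ is a Gibbs state and satisfies both estimates in (b).

If $\psi$ is total, Lemma 4 applies to any two Gibbs states and every $R$, so the two are equal. If $\psi(z)$ is undefined, two extensions of $\psi$ that differ at $z$ give different Gibbs states, by (b). This proves (c). ∎

### 5.4 Consequences

Let $p_z$ be the pattern that puts the symbol 1 at $(0,0,z)$, and let $t(z,k)=\langle p_z,k\rangle$. For $k\ge2$, say that an answer $y$ to $t(z,k)$ *suggests* 1 if $y>2^{k-1}$, and suggests 0 otherwise. By Theorem 2(b), an answer that is correct for $\mu_g$ suggests $g(z)$.

**Corollary 1**

(a) *No r.e. class of total functions contains a record of every member of $\mathcal U$.*

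(b) *For each $h\in\mathcal R$ there is a $\mu\in\mathcal U$ such that every Turing machine computing a record of $\mu$ takes more than $h(z)$ steps on $t(z,2)$, for all but finitely many $z$.*

PROOF. For recursive $g$, apply Theorem 2 with $\psi=g$. Then $\mu_g\in\mathcal U$, and $g$ can be read from any record of $\mu_g$ with a fixed recursive overhead. A class as in (a) would thus give an effective list of total functions containing every recursive 0-1 function, which is impossible. Part (b) follows from Rabin's theorem that, for each recursive time bound, some recursive 0-1 function exceeds it almost everywhere (see [5]). ∎

The programs of a Popperian machine compute an r.e. class of total functions [1, 6]. So (a) rules out such machines whatever form the data take.

**Corollary 2** *The set of models with a unique Gibbs state is $\Pi_2$-complete. Some model has no computable Gibbs state.*

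PROOF. Uniqueness is equivalent to the totality of $\mathrm{prog}(W)$, so it is $\Pi_2$. It is $\Pi_2$-hard by Theorem 2(c). For the second assertion, take a partial recursive 0-1 valued $\psi$ with no recursive extension. By Theorem 2(a), any record of any Gibbs state computes a total extension of $\psi$. ∎

**Corollary 3** *It is undecidable whether a translation-invariant nearest-neighbor model on $\mathbb Z^2$, with finitely many symbols and strictly positive rational weights, has a unique Gibbs state.*

PROOF. In Lemma 1, fix the input 0, lay the tape along $d_1$ instead of $d_3$, and replace $\top$ by an uncolored face. The row kinds still force figures to be rectangles. They now lie within one layer, and they exist iff $\psi(0)$ is defined. Lemmas 2, 3 and 4 hold with the same proofs when $H$ is replaced by that layer. So the Gibbs state is unique iff $\psi(0)$ is defined. ∎

## 6 Relating Gibbs States with Popperian and Reliable Classes

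Theorem 2(b) lets us produce data about a model before its program has produced any output.

Let $W$ be a model built as in Section 5.2 from tiles presenting $\psi$. For $x=\langle p,k\rangle$, let $\Lambda(x)$ be the set of sites within distance $k+|p|+2$ of $\mathrm{domain}(p)$. For any $g:N\to\{0,1\}$, put

$$G^W_g(x)=2^k\gamma^g_{\Lambda(x)}[p],$$

and let $f^W_g(x)$ be the nearest integer, with ties rounded down. If $g\supseteq\psi$, Theorem 2(b) gives

$$|G^W_g(x)-2^k\mu_g[p]|\le1/4.\tag{3}$$

So $f^W_g$ is then a record of $\mu_g$, and it is recursive if $g$ is.

A binary string $\rho$ *covers* $n$ iff $|\rho|$ exceeds every depth occurring in $\Lambda(x)\cup\partial\Lambda(x)$ for $x<n$. In that case the values $G_g^W(x)$ and $f_g^W(x)$ for $x<n$ are the same for all $g\supseteq\rho$. We write them as $G_\rho^W(x)$ and $f^W_\rho(x)$. They can be computed from $W$ and $\rho$ without running the program for $\psi$.

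**Theorem 3** *Suppose $\mathbf M$ $\mathbf{Bc}^m$-identifies $\mathcal U$ for some $m\in N$, or $\mathbf{Ex}^*$-identifies $\mathcal U$. Then there is a recursive record of a Gibbs state on which all but finitely many outputs of $\mathbf M$ are non-total.*

PROOF. The second case reduces to the first, with $m=0$. Given $f[n]$, patch the conjecture so that it returns $f(x)$ for $x<n$. A patched program is non-total only if the original is.

So suppose $\mathbf M$ $\mathbf{Bc}^m$-identifies $\mathcal U$. The recursion theorem provides a program $e$ that first constructs the model $W$ which Theorem 2 assigns to $e$. It then computes $\varphi_e=\bigcup_s\rho_s$, where $\rho_0$ is empty.

Begin stage $s$

1. Search for $n\ge s$ and a string $\rho\supseteq\rho_s$ covering $n$ such that the program $\mathbf M(f^W_\rho[n])$ halts on $t(|\rho|,k)$ for all $k$ with $2\le k\le2m+2$.
2. Choose $b$ such that at least $m+1$ of these $2m+1$ answers suggest $1-b$. Let $\rho_{s+1}=\rho b$.

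End stage $s$

*Case 1: Every stage ends.* Then $g=\varphi_e$ is total, $\mu_g\in\mathcal U$, and $f_g^W$ is a recursive record of $\mu_g$. On this record, infinitely many outputs of $\mathbf M$ have more than $m$ errors. This contradicts the hypothesis.

*Case 2: Stage $s$ never ends.* Then $\varphi_e=\rho_s$. Let $g$ be $\rho_s$ followed by zeros. The function $f_g^W$ is a recursive record of the Gibbs state $\mu_g$. If $\mathbf M(f^W_g[n])$ were total for some $n\ge s$, the search would succeed. So this record is as required. ∎

**Theorem 4** *Suppose $\mathbf M$ $\mathbf{Ex}^*$-identifies $\mathcal U$. Then there is a recursive record of a Gibbs state on which $\mathbf M$ converges to a program that is not $*$-correct.*

PROOF. Obtain $e$, $W$ and $\varphi_e=\bigcup_s\rho_s$ as before, with the following stages.

Begin stage $s$

Search for $n\ge s$ and a proper extension $\rho$ of $\rho_s$, covering $n+1$, such that $\mathbf M(f^W_\rho[n])\ne\mathbf M(f^W_\rho[n+1])$. Let $\rho_{s+1}=\rho$.

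End stage $s$

If every stage ends, $\mathbf M$ diverges on a recursive record of a member of $\mathcal U$. So some stage $s$ never ends, and $\varphi_e=\rho_s$.

Choose $\rho\supseteq\rho_s$ covering $s$. For $b\in\{0,1\}$, let $g_b$ be $\rho$ followed by the constant $b$. Then $f^W_{g_b}$ is a recursive record of $\mu_{g_b}$. On both records $\mathbf M$ converges to $\mathbf M(f_\rho^W[s])$. For $z\ge|\rho|$, no answer to $t(z,2)$ is correct for both measures. So this program is not $*$-correct for at least one of them. ∎

The Gibbs states in these two theorems belong to models with several phases. The next theorem shows that non-total conjectures cannot be avoided even within $\mathcal U$. The idea is that a new computation can be added to a crystal as an impurity too dilute to have been noticed so far.

**Theorem 5** *Suppose $\mathbf M$ $\mathbf{Bc}^*$-identifies $\mathcal U$. Then there is an $f\in\mathcal T$ on which $\mathbf M$ outputs infinitely many different non-total programs. Moreover, every initial segment of $f$ extends to a recursive record of a member of $\mathcal U$.*

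PROOF. Call $(W,\rho,\alpha,D)$ a *position* iff the following three conditions hold.

(i) $\rho$ is a binary string, and $W$ is built as in Section 5.2 from tiles presenting a function $\psi\subseteq\rho$.

(ii) $\alpha$ is a finite sequence, $\rho$ covers $|\alpha|$, and $|\alpha(x)-G_\rho^W(x)|<3/4$ for all $x<|\alpha|$.

(iii) $D$ is a finite set of non-total programs, each output by $\mathbf M$ on an initial segment of $\alpha$.

The model with no tiles, with $\rho$, $\alpha$ and $D$ empty, gives a position.

Given a position and a program $e$ for a 0-1 valued partial function, define a model $W(e)$ as follows. Add to $W$ the tiles that Lemma 1 assigns to $e$, using fresh colors apart from $\top$. Keep the numbers and weights of the old symbols. As the new activities tend to 0, each finite-volume probability tends to its old value. So we can effectively choose them positive but so small that the total activity remains below $10^{-5}$ and (ii) holds for $W(e)$.

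No figure mixes old and new tiles. Hence, if $\varphi_e\supseteq\rho$, the tiles of $W(e)$ present $\varphi_e$. Theorem 2, condition (ii) and inequality (3) now give the following.

**Claim 2** *Suppose $g=\varphi_e$ is total and extends $\rho$. Then $W(e)$ has a unique Gibbs state. The function that agrees with $\alpha$ below $|\alpha|$, and with $f_g^{W(e)}$ elsewhere, is a recursive record of it.*

**Claim 3** *For each position $(W,\rho,\alpha,D)$ there is a position $(W',\rho',\alpha',D')$ with $\alpha'\supsetneq\alpha$ and $D'\supsetneq D$.*

PROOF. Let $D_0$ consist of the programs in $D$ that diverge on $t(z,2)$ for infinitely many $z$. Choose $z_0$ such that the other programs in $D$ halt on $t(z,2)$ for all $z\ge z_0$. These are finite data, so they can be built into a program.

The recursion theorem provides an $e$ that constructs $W(e)$ and computes $\varphi_e=\bigcup_s\rho_s$, where $\rho_0=\rho$.

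Begin stage $s$

1. Let $n=|\alpha|+1+\pi_1(s)$. Extend $\rho_s$ by zeros to a string $\rho'$ that covers $n$ and has length at least $z_0$.
2. Let $\alpha'$ be $\alpha$ followed by the values $f^{W(e)}_{\rho'}(x)$ for $|\alpha|\le x<n$. Let $i=\mathbf M(\alpha')$.
3. If $i\in D_0$, let $b=0$. Otherwise wait until $\varphi_i(t(|\rho'|,2))$ halts, and choose $b$ such that the answer suggests $1-b$.
4. Let $\rho_{s+1}=\rho'b$.

End stage $s$

*Case 1: Every stage ends.* Consider the record given by Claim 2. Each $n>|\alpha|$ is treated at infinitely many stages. So the conjecture made after $n$ data either lies in $D_0$ or gives infinitely many wrong answers. In neither event is it $*$-correct. This contradicts the hypothesis on $\mathbf M$.

*Case 2: Stage $s$ waits forever.* Take $\rho'$, $\alpha'$ and $i$ from that stage. Then $\varphi_e=\rho_s\subseteq\rho'$, and $i$ is non-total. Also $i\notin D$, by the choice of $D_0$ and $z_0$. Condition (ii) holds for the old data by the choice of $W(e)$, and for the new data because they are nearest integers. So $(W(e),\rho',\alpha',D\cup\{i\})$ is a position. ∎ (Claim 3)

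Apply Claim 3 repeatedly, and let $f$ be the union of the sequences $\alpha$ obtained. Then $\mathbf M$ outputs infinitely many different non-total programs on $f$. For the last assertion of the theorem, apply Claim 2 at any of these positions to a program for $\rho$ followed by zeros. ∎

**Corollary 4** *With the definitions of Section 3, $\mathcal U$ belongs to $\mathbf{Ex}$ and to $\mathbf P^*_{\mathcal R}\mathbf{Bc}^*$. It belongs to none of*

$$\mathbf{PEx},\quad\mathbf{TBc}^*,\quad\mathbf P^*_{\mathcal T}\mathbf{Bc}^*,\quad\mathbf P^*_{\mathcal R}\mathbf{Ex}^*,\quad\mathbf P^*_{\mathcal R}\mathbf{Bc}^m\ (m\in N),\quad\mathbf R_{\mathcal R}\mathbf{Ex}^*.$$

PROOF. Membership in $\mathbf{Ex}$ is Theorem 1. By [6, Theorem 21], there is a machine whose outputs on any recursive $f$ are, from some point on, total programs for finite variants of $f$. This gives membership in $\mathbf P^*_{\mathcal R}\mathbf{Bc}^*$. Theorem 5 excludes the first three classes in the list, Theorem 3 the next two, and Theorem 4 the last. ∎

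Every other Popperian or reliable identification criterion of [6] is, by definition, at least as demanding as one in this list. Corollary 4 therefore decides the membership of $\mathcal U$ in all of them.

The surface supplies infinitely many layers that a computation can tell apart without error. The two horizontal dimensions allow each layer to order. We do not know whether either feature is necessary, or whether the number of symbols must grow.

**Open Question 1** *Do the unique Gibbs states of translation-invariant nearest-neighbor models with positive rational weights on the full lattice $\mathbb Z^d$ form a class in $\mathbf{PEx}$, for $d\ge2$? What about the half-plane $\mathbb Z\times N$?*

**Open Question 2** *Does Corollary 1 remain true for models with a fixed number of symbols?*
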